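# Removing the Bias of Multiple Subsampling for Persistent Homology

Claude

*Autonomous unpublished manuscript*

## Abstract

When a dataset is too large for persistent homology, a common substitute is to average the persistence diagrams of $B$ random subsamples of size $n$. Averaging leaves a bias that does not decrease with $B$ and, for smooth $b$-dimensional data, is at least of order $n^{-2/b}$. We show that this bias can be removed. For the Čech filtration of a generic smooth manifold, we prove that the expected alternating sum of births and deaths near a critical value has a complete asymptotic expansion in powers of $n^{-2/b}$. An explicit signed combination of mean persistence measures then estimates the entire diagram, in all degrees and all Wasserstein distances, with bias below any prescribed power of $n$. For real analytic data, subsamples of size polylogarithmic in $B$ give the Monte Carlo rate $B^{-1/2}$ in every dimension. On $N$ data points, the estimator takes near-linear time and has error $N^{-1/2}$ up to logarithms. For $b>4$ it is more accurate than the exact diagram of all $N$ points, and in an additive noise model it is minimax optimal up to logarithms.

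**Keywords:** Euler characteristic; mean persistence measures; multiple subsampling; Richardson extrapolation.

## 1 Introduction

Persistent homology records the scales at which the components, loops and voids of a dataset appear and disappear. Its output, the *persistence diagram*, is a basic descriptor in topological data analysis. Computing it requires linear algebra on a complex that grows quickly with the number of points, which puts massive datasets out of reach.

*Multiple subsampling* is the statistical response to this difficulty: compute the diagrams of $B$ subsamples of size $n$ and average them. The error has a variance term, which vanishes as $B\to\infty$, and a bias term, which depends only on $n$. Increasing $B$ is cheap, but accuracy is limited by the bias. We will see that even for smooth $b$-dimensional data, an error of $\epsilon$ forces $n\gtrsim\epsilon^{-b/2}$. An accurate average therefore requires the large computations that subsampling was meant to avoid.

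This paper shows that the obstruction comes from the way the diagrams are combined. If subsamples of several sizes are combined with signed weights, then for analytic data an error of $\epsilon$ is reached with about $\epsilon^{-2}$ subsamples of size polylogarithmic in $1/\epsilon$. The estimator uses only the diagrams of the subsamples.

### 1.1 Related Work

Chazal et al. (2015a) introduced multiple subsampling for persistence landscapes. Cao and Monod (2022), whose work is our starting point, extended it to Hölder continuous vectorizations, mean persistence measures and Fréchet means. The bias bounds in both papers are no better than order $n^{-1/b}$. Without smoothness, this order cannot be improved from a sample of size $n$ (Chazal et al., 2015b). On a $b$-dimensional submanifold, the stability theorem of Arnal et al. (2024) improves the error of positive births and deaths to $(\log n/n)^{2/b}$. Arnal et al. (2023) describe the critical points of the distance function to a generic submanifold, building on Gershkovich and Rubinstein (1997). We use their results to show that our assumptions are generic.

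One can also estimate the manifold first. Without noise, local polynomial fitting converges faster than $N^{-1/2}$ on sufficiently smooth manifolds (Aamari and Levrard, 2019), so we claim no statistical optimality in that case. For noise that is perpendicular to the manifold or uniform in a tube, see Genovese et al. (2012) and Aizenbud and Sober (2021). These methods work with the coordinates of the data and leave the persistent homology of the fitted object to be computed.

Cancelling bias across sample sizes is the classical idea of Richardson extrapolation and the generalized jackknife (Schucany et al., 1971). The closest precedents concern nearest neighbor estimators (Sricharan et al., 2013; Demirkaya et al., 2024). Higher order expansions are also known for random polytopes (Reitzner, 2004). We count critical simplices as in Bobrowski and Adler (2014) and Bauer and Edelsbrunner (2017), and our change of variables is in the spirit of the Blaschke–Petkantschin formula used by Edelsbrunner et al. (2017). The new ingredient is an expansion to all orders at a fixed positive scale, where the vertices of a simplex lie on distant, curved parts of the support.

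### 1.2 Contributions

- We identify a linear statistic of the mean persistence measure whose bias has a complete asymptotic expansion (Theorem 5).
- We construct a diagram-valued estimator whose bias is of arbitrarily high order, and exponentially small in a power of $n$ for analytic data (Theorem 6). Plain averaging cannot beat $n^{-2/b}$ (Proposition 3).
- We obtain a nearly parametric rate in near-linear time (Corollary 7), and show that this rate is optimal up to logarithms under additive noise (Theorem 9).

### 1.3 Outline

Section 2 gives the background and the sampling model. Section 3 states the main results. Section 4 discusses the choice of parameters, Section 5 treats noisy manifolds, and Section 6 concludes. All proofs are in the supplementary materials.

## 2 Persistent Homology and the Sampling Model

### 2.1 Persistence Diagrams and Persistence Measures

Homology has coefficients in a fixed field. For a compact set $A\subset\mathbb R^m$, let $D_k[A]$ be the degree $k$ diagram of the sublevel sets of $\mathrm{dist}_A$, with the one infinite bar removed. Write $D[A]=(D_k[A])_{0\le k<m}$; higher degrees are empty. For finite $A$, these are the diagrams of the Čech filtration.

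We use the loss
$$\mathrm W(D,D')=\sum_k\mathrm W_1(D_k,D'_k).$$
It dominates every $p$-Wasserstein distance $\mathrm W_p$, including the bottleneck distance $\mathrm W_\infty$, in every degree. The stability theorem states that $\mathrm W_\infty(D_k[A],D_k[A'])\le d_H(A,A')$, where $d_H$ is the Hausdorff distance (Chazal et al., 2016).

A point $z\notin A$ is *critical* if it lies in the convex hull of its nearest points in $A$. Then $\mathrm{dist}_A(z)$ is a *critical value*. An *endpoint* of $D[A]$ is a positive birth or death time, counted with multiplicity. Every endpoint is a critical value (Grove, 1993). The *sign* of an endpoint is $(-1)^k$ for a birth in degree $k$ and $(-1)^{k+1}$ for a death in degree $k$. For an interval $I\subset(0,\infty)$, the *Euler sum* is
$$T_I(D)=\sum_{\text{endpoints } r\in I}\mathrm{sign}(r)\,r .$$

Viewing diagrams as counting measures, the *mean persistence measure* of $D^{(1)},\dots,D^{(B)}$ is $\bar D=B^{-1}\sum_h D^{(h)}$. Such measures are compared by the partial transport distance $\mathrm{OT}_p$, which extends $\mathrm W_p$. Since $T_I$ is linear, $T_I(\bar D)$ is the average of the $T_I(D^{(h)})$.

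### 2.2 Regular Models

Let $\mathcal L$ be a closed smooth manifold of dimension $b\ge1$, let $\mu$ be a probability measure on $\mathcal L$ with a smooth positive density, and let $G:\mathcal L\to\mathbb R^m$ be smooth. The data have law $\pi=G_*\mu$ and support $\mathcal X=G(\mathcal L)$. The model is *analytic* if $\mathcal L$, $G$ and the density are real analytic. We do not require $G$ to be an embedding, which allows noise to be included.

Let $S_n$ denote $n$ independent draws from $\pi$, and let $P_\lambda$ denote a Poisson number of draws with mean $\lambda$. Since $G$ is Lipschitz, open balls centered on $\mathcal X$ satisfy the standard assumption $\pi(\mathcal B(x,\delta))\ge c\delta^b$ for $\delta\le1$. A union bound over a net gives
$$\mathbb P\big(d_H(P_\lambda,\mathcal X)\ge\delta\big)\le C\delta^{-b}e^{-c\lambda\delta^b},\qquad 0<\delta\le1,\tag{1}$$
and likewise for $S_n$ with $\lambda=n$. Throughout, $c$ and $C$ are positive constants that depend only on the model.

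Put $q(z,\theta)=|z-G(\theta)|^2$.

**Definition 1.** A critical point $z_0$ of $\mathcal X$ is *nondegenerate* if the following hold.

- **(N1)** The function $q(z_0,\cdot)$ has finitely many minimizers $\theta_1^*,\dots,\theta_j^*$, each with positive definite Hessian. For $z$ near $z_0$, let $f_a(z)$ be the minimum of $q(z,\cdot)$ near $\theta_a^*$.
- **(N2)** The points $x_a=G(\theta_a^*)$ are affinely independent, and $z_0=\sum_a\kappa_a^*x_a$ with $\kappa_a^*>0$ and $\sum_a\kappa_a^*=1$.
- **(N3)** The form $H=\sum_a\kappa_a^*\nabla^2f_a(z_0)$ is nondegenerate on $E=\{x_1-z_0,\dots,x_j-z_0\}^\perp$.

The model is *regular* if $\mathcal X$ has finitely many critical points, all nondegenerate, and the endpoints of $D[\mathcal X]$ are pairwise distinct.

The diagram of a regular model is finite. The next result shows that regularity is typical and survives noise.

**Proposition 2.**

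1. *For $m\ge2$, the embeddings $G$ that give regular models contain a set that is $C^2$-open and $C^\infty$-dense among all embeddings.*
2. *Let $Y$ follow a regular model in which $G$ is an embedding onto a $d$-dimensional submanifold $M$, and let $\sigma>0$ be smaller than every critical value of $M$. Let $\xi$ consist of the first $m$ coordinates of an independent uniform point of $\mathbb S^\nu$, with $\nu\ge m$. Then $X=Y+\sigma\xi$ follows a regular model with $b=d+\nu$, which is analytic if the model of $Y$ is. Its diagram is $D[M]$ with $\sigma$ subtracted from every endpoint.*

The noise $\xi$ has density proportional to $(1-|x|^2)^{(\nu-m-1)/2}$ on the unit ball. For $\nu=m+1$ it is uniform.

## 3 Multiple Subsampling with Extrapolation

From now on the model is regular.

### 3.1 Multiple Subsampling by Plain Averaging

**Proposition 3.** *Let $b\ge2$, and let $r_0$ be an endpoint of $D_k[\mathcal X]$. For all large $n$, the expected number of endpoints of $D[S_n]$ within $cn^{-2/b}$ of $r_0$ is at most $1/4$. Hence, for every $B\ge1$ and $p\ge1$, the mean persistence measure $\bar D$ of $B$ subsamples of size $n$ satisfies*
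$$\mathbb P\Big(\mathrm{OT}_p(\bar D_k,D_k[\mathcal X])\ge \tfrac c2\,n^{-2/b}\Big)\ge\tfrac12 .$$

The bound remains true if short bars are deleted and early births are set to zero. With $B=1$ and $n=N$, it applies to the exact diagram of a full dataset.

### 3.2 Multiple Subsampling for Euler Sums

Choose $\eta_0\in(0,1]$ so that any two distinct numbers among $0$ and the critical values of $\mathcal X$ differ by more than $4\eta_0$. Fix an endpoint $r_0$ of $D[\mathcal X]$ with sign $\chi$, and let $I_0=[r_0-\eta_0,r_0+\eta_0]$.

With high probability, the diagram of a subsample has one long bar with an endpoint in $I_0$, together with some short bars there. Which simplex produces the endpoint of the long bar depends on the persistence pairing, and this makes its expectation hard to expand. The Euler sum includes the short bars, and therefore does not depend on the pairing.

**Variance.** Including the short bars costs only a term of order $\lambda^{-2/b}$.

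**Lemma 4.** *For $\lambda\ge1$, $\ \mathbb E\big[(T_{I_0}(D[P_\lambda])-\chi r_0)^2\big]\le C\lambda^{-4/b}$.*

**Bias.** The following expansion is the main technical result.

**Theorem 5.** *There are real numbers $c_1,c_2,\dots$ and $K_1,K_2,\dots$ such that, for all $J\ge1$ and $\lambda\ge1$,*
$$\Big|\,\mathbb E\,T_{I_0}(D[P_\lambda])-\chi r_0-\sum_{k=1}^{J-1}c_k\lambda^{-2k/b}\Big|\le K_J\,\lambda^{-2J/b}.$$
*If the model is analytic, one can take $K_J=(CJ^2)^J$.*

The proof writes the expectation as an integral over simplices that contain their circumcenters. This domain has corners, and the relevant simplices are close to degenerate, so logarithms or other powers of $\lambda$ might be expected. We parametrize the simplices by their barycentric coordinates and by the caps that their circumballs cut from the support. In these coordinates the Jacobian is a Gram determinant times explicit factors, and the integrand becomes smooth.

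### 3.3 Multiple Subsampling for Persistence Diagrams

Euler sums locate the endpoints but do not say how they pair into bars. The pairing is discrete information, and one subsample reveals it. Given integers $n,B,J\ge1$, put
$$\eta=n^{-1/(2b)},\qquad \lambda_l=\frac n{l^b},\qquad w_l=\frac{2(-1)^{l-1}(J!)^2}{(J-l)!\,(J+l)!}\qquad(1\le l\le J).$$
The *extrapolated diagram* $\widehat D$ is computed from independent subsamples in three steps.

1. **Pilot.** Compute $D[S_n]$. Delete the bars of length at most $2\eta$, and replace by $0$ each remaining birth that is at most $\eta$.
2. **Averaging.** For each $l$, compute the mean persistence measure $\bar D^{(l)}$ of $B$ copies of $P_{\lambda_l}$.
3. **Extrapolation.** For each endpoint $\tilde r$ of the pilot, let $I=[\tilde r-\eta,\tilde r+\eta]$. Replace $\tilde r$ by the point of $I$ closest to
$$\mathrm{sign}(\tilde r)\sum_{l=1}^Jw_l\,T_I(\bar D^{(l)}).$$

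For $J=2$ the weights are $4/3$ and $-1/3$. For every $J$ they satisfy $|w_l|\le2$.

**Convergence Rate.**

**Theorem 6.** *There is an $n_0$ such that, for all $n\ge n_0$, $B\ge1$ and $1\le J\le n^{1/(4b)}$,*
$$\big(\mathbb E\,\mathrm W(\widehat D,D[\mathcal X])^2\big)^{1/2}\le C_J\Big(n^{-2J/b}+\frac{n^{-2/b}}{\sqrt B}\Big),$$
*where $C_J$ depends only on $J$ and the model. If the model is analytic, then also*
$$\big(\mathbb E\,\mathrm W(\widehat D,D[\mathcal X])^2\big)^{1/2}\le C\Big(e^{-J}+\frac{n^{-1/b}}{\sqrt B}\Big),$$
*with $C$ independent of $J$.*

Since $\widehat D$ is an ordinary persistence diagram, any vectorization that is $\beta$-Hölder for the bottleneck distance inherits these bounds raised to the power $\beta$.

## 4 Tuning Parameters

The order $J$ controls the bias and $B$ controls the variance. The size $n$ need only be large enough to identify the pairing and to support $J$ levels. In an analytic model, the error is $O(\epsilon)$ for
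$$J=\lceil\log(1/\epsilon)\rceil,\qquad n=J^{4b},\qquad B=\lceil\epsilon^{-2}\rceil .$$

For a dataset of $N$ independent draws, we use consecutive disjoint blocks as subsamples. If the data run out, we return the pilot.

**Corollary 7.** *In an analytic model, take $J=\lceil\log N\rceil$, $n=J^{4b}$ and $B=\lfloor N/(4nJ)\rfloor$. For large $N$,*
$$\mathbb E\,\mathrm W(\widehat D,D[\mathcal X])\le C\,\frac{(\log N)^{2b}}{\sqrt N}.$$
*The computation makes one pass over the data and uses $N(\log N)^{O(mb)}$ arithmetic operations in expectation. In a smooth model, for every $\epsilon>0$, suitable parameters give error $O(N^{-1/2+\epsilon})$ with $O(N^{1+\epsilon})$ operations.*

By Proposition 3, the exact diagram of the same $N$ points has error at least of order $N^{-2/b}$. For $b>4$, subsampling is thus more accurate than the exact computation by a power of $N$.

**Remark 8.** An upper bound on $b$ is enough. Let $b'$ be a common multiple of the possible values of $b$. An expansion in powers of $\lambda^{-2/b}$ is also one in powers of $\lambda^{-2/b'}$. Theorem 6 therefore holds, with the same proof, when $b'$ replaces $b$ in the estimator and in the bounds.

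## 5 Application to Noisy Manifolds

In the noise model of Proposition 2, with $\sigma$ known, adding $\sigma$ to the endpoints of $\widehat D$ gives an estimator $\widehat D^{\sigma}$ of $D[M]$. For example, a surface in $\mathbb R^3$ with noise uniform in a ball has $b=6$. The exact diagram of the data then has error at least of order $N^{-1/3}$, while extrapolation achieves $N^{-1/2}$ up to logarithms in the analytic case.

When the noise has finite Fisher information, no method can improve this rate by more than logarithms, even if the manifold is known up to scale.

**Theorem 9.** *In Proposition 2(2), suppose that the model is analytic, $D[M]$ is nonempty and $\nu\ge m+4$. For $\gamma\in[1,2]$, observe $N$ independent copies of $\gamma Y+\sigma\xi$. For large $N$,*
$$\frac c{\sqrt N}\le\inf_{\widetilde D}\sup_\gamma\mathbb E_\gamma\mathrm W(\widetilde D,D[\gamma M])\le\sup_\gamma\mathbb E_\gamma\mathrm W(\widehat D^{\sigma},D[\gamma M])\le C\frac{(\log N)^{2b}}{\sqrt N}.$$
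*The infimum is over all estimators, including those that know the laws of $Y$ and $\xi$. The estimator $\widehat D^\sigma$ uses only $b$ and $\sigma$.*

## 6 Discussion

For regular models, the bias of multiple subsampling can be cancelled to all orders using the subsample diagrams alone. In the analytic case, the dimension then affects only the constants and the logarithmic factors.

The results have limitations. The constants and the threshold $n_0$ are not explicit and may be large, and we have not tested the method numerically. Regularity excludes symmetric supports such as the round sphere. The proof is specific to the Čech filtration, because it uses that a smallest enclosing ball is determined by at most $m+1$ points. Whether a similar expansion exists for Vietoris–Rips filtrations is left open.

# Supplementary Materials

## A Background on Critical Balls

Let $S\subset\mathbb R^m$ be finite. A closed ball of positive radius is *critical* if its interior misses $S$ and its center lies in the convex hull of the points of $S$ on its boundary. It is *simple* if these points are affinely independent and the center lies in the relative interior of their hull. The following is a local form of the discrete Morse theory of Bauer and Edelsbrunner (2017). We include a proof because our samples need not be in general position globally.

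**Lemma 10.** *Suppose all critical balls of radius $r$ are simple. Then they correspond bijectively to the endpoints of $D[S]$ equal to $r$, and a ball with $i$ boundary points corresponds to an endpoint of sign $(-1)^{i-1}$.*

*Proof.* Let $\check C_r$ and $\check C_{<r}$ consist of the subsets of $S$ whose smallest enclosing ball has radius at most $r$ and less than $r$, respectively. By the long exact sequence, $\dim H_k(\check C_r,\check C_{<r})$ is the number of births in degree $k$ plus the number of deaths in degree $k-1$ at $r$. Both have sign $(-1)^k$.

Smallest enclosing balls are unique, so the relative chain complex is a direct sum over balls of radius $r$. A subset of such a ball belongs to its summand exactly when the center lies in the hull of the boundary points of that subset. If the ball has an interior point $x\in S$, adding or removing $x$ preserves this condition, so coning with $x$ contracts the summand. Every other nonzero summand comes from a critical ball. If that ball is simple with $i$ boundary points, the summand has a single generator, in degree $i-1$. ∎

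Each bar of degree $k$ is created by its own $k$-simplex. Hence $D[S]$ always has at most $m|S|^m$ bars.

## B Technical Proofs for Nearly Empty Balls

Fix $r_0$ and $I_0$ as in Section 3.2. For $2\le i\le m+1$, let $\mathcal T_i$ be the set of $\theta\in\mathcal L^i$ such that

- the points $G(\theta_1),\dots,G(\theta_i)$ are affinely independent,
- their circumcenter $z$ lies in the relative interior of their convex hull, and
- their circumradius $R$ lies in $I_0$.

The *size* of such a tuple is $v=\pi(\mathcal B(z,R))^{1/b}$. Let $\mathcal L^*$ be the finite set of all minimizers $\theta_a^*$ belonging to critical points of value $r_0$.

**Proposition 11.** *There is a $v_0\in(0,1)$ with the following properties.*

*(a) If $\theta\in\mathcal T_i$ has size $v\le v_0$, then $|R-r_0|\le Cv^2$, every $\theta_l$ is within $Cv$ of $\mathcal L^*$, and the circumsphere has $\pi$-measure zero.*

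*(b) The set $\mathcal T_i\cap\{v\le v_0\}$ is a finite disjoint union of pieces. For each piece there are a compact set $\mathcal K$ with a finite measure $d\zeta$, and smooth functions $A$ and $R$ on $[-v_0,v_0]\times\mathcal K$, such that*
$$\int_{\rm piece}h(v,R)\,d\mu^{\otimes i}=\int_{\mathcal K}\int_0^{v_0}h\big(v,R(v,\zeta)\big)\,v^{ib-1}A(v,\zeta)\,dv\,d\zeta\tag{2}$$
*for all bounded measurable $h$. The function $v\mapsto\int_{\mathcal K}(R-r_0)A\,d\zeta$ is even and vanishes at $0$. In an analytic model it extends holomorphically to a neighborhood of the disc $|v|\le2v_0$.*

*(c) If $b\ge2$, then $\lim_{v\to0}(R(v,\zeta)-r_0)/v^2\ne0$ for almost every $\zeta$.*

*Proof.* **Step 1: Localization.** Take tuples in $\mathcal T_i$ whose sizes tend to $0$. Pass to a subsequence along which $\theta$, $z$, $R$ and the barycentric coordinates $\beta$ of $z$ converge. By Fatou's lemma the limiting open ball has measure zero, so it misses $\mathcal X$. Its center $z_0$ is therefore critical, and its radius is $r_0$. Each $\theta_l$ converges to some $\theta^*_{a}$. By (N2), the sum of the $\beta_l$ with $\theta_l\to\theta_a^*$ converges to $\kappa_a^*>0$.

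Thus every tuple of small size determines a critical point $z_0$ and a partition of $\{1,\dots,i\}$ into nonempty groups $L_1,\dots,L_j$. As the size tends to zero, $z\to z_0$, $R\to r_0$, $\theta_l\to\theta_a^*$ for $l\in L_a$, and $\sum_{l\in L_a}\beta_l\to\kappa_a^*$, all uniformly. The pieces in (b) are indexed by $z_0$ and the partition. Fix one piece and put $i_a=|L_a|$.

**Step 2: Local coordinates.** Take a chart near $\theta_a^*$ and let $u$ be the displacement from the local minimizer of $q(z,\cdot)$. By (N1) and Taylor's formula, $q=f_a(z)+u^\top M(z,u)u$ with $M$ positive definite. Using $y=M^{1/2}u$ as a coordinate gives charts $y\mapsto\Theta_a(z,y)$ with
$$q(z,\Theta_a(z,y))=f_a(z)+|y|^2,\qquad \nabla f_a(z)=2\big(z-G(\Theta_a(z,0))\big).$$
Let $g_a(z,y)>0$ be the density of $\mu$ in this chart. By compactness, the set $\{q(z,\cdot)\le t\}$ lies in the union of these charts when $(z,t)$ is near $(z_0,r_0^2)$.

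**Step 3: Parametrization.** For a tuple in the piece, put $t=R^2$. All vertices in the group $L_a$ have the same value of $|y|$, namely $\rho_a=(t-f_a(z))^{1/2}$. For $l\in L_a$, write
$$\theta_l=\Theta_a(z,\rho_a\omega_l),\qquad \beta_l=\kappa_a\tau_l,\qquad \omega_l\in\mathbb S^{b-1},\quad\sum_{l\in L_a}\tau_l=1.\tag{3}$$
Then $(z,t,\kappa)$ solves the system $\mathcal F=0$ given by
$$f_a(z)+\rho_a^2-t=0\ \ (1\le a\le j),\qquad \sum_a\kappa_a-1=0,$$
$$\sum_a\kappa_a\sum_{l\in L_a}\tau_l\big(z-G(\Theta_a(z,\rho_a\omega_l))\big)=0 .$$

At $\rho=0$ this system does not involve $(\omega,\tau)$, and its last equation is $\frac12\sum_a\kappa_a\nabla f_a(z)=0$. We claim that its derivative in $(z,t,\kappa)$ is invertible at $(z_0,r_0^2,\kappa^*)$. A vector in the kernel satisfies
$$2\langle z_0-x_a,\dot z\rangle=\dot t,\qquad\sum_a\dot\kappa_a=0,\qquad\tfrac12H\dot z+\sum_a\dot\kappa_a(z_0-x_a)=0 .$$
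Averaging the first equations with weights $\kappa_a^*$ gives $\dot t=0$, so $\dot z\in E$. Projecting the last equation to $E$ gives $\dot z=0$ by (N3). Then $\dot\kappa=0$ by (N2).

The pair $(\omega,\tau)$ ranges over a compact product of spheres and simplices. The implicit function theorem therefore gives a unique solution $(z,t,\kappa)$ near $(z_0,r_0^2,\kappa^*)$, smooth in $(\rho,\omega,\tau)$ for $\rho$ in a full neighborhood of $0\in\mathbb R^j$. With (3), this defines a smooth map $\Psi:(\rho,\omega,\tau)\mapsto\theta$ between spaces of dimension $ib$. By Step 1, its image contains every tuple of the piece.

Let $\mathrm{Gr}(\theta)$ be the Gram determinant of the vectors $G(\theta_l)-G(\theta_1)$, $l\ge2$. Where all $\rho_a$, all $\tau_l$ and $\mathrm{Gr}$ are positive, $\Psi$ takes values in $\mathcal T_i$. It is injective there, because the tuple determines $z$, $t$ and $\beta$. Tuples with some $\rho_a=0$ form a null set, being a smooth image of a null set.

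The size of $\Psi(\rho,\omega,\tau)$ is given by
$$v^b=\sum_a\rho_a^b\,p_a,\qquad p_a=\int_{|y|<1}g_a(z,\rho_ay)\,dy>0.\tag{4}$$
Hence $v\asymp|\rho|$, and both $z-z_0$ and the distances from the $\theta_l$ to $\mathcal L^*$ are $O(v)$. Moreover,
$$t=\sum_a\kappa_a^*\big(f_a(z)+\rho_a^2\big),\qquad\sum_a\kappa_a^*\nabla f_a(z_0)=0,\tag{5}$$
so $t=r_0^2+O(v^2)$. The preimage of the circumsphere in $\mathcal L$ is the union of the null sets $\{|y|=\rho_a\}$. This proves (a).

**Step 4: The Jacobian of $\Psi$.** Treat $(\theta,z,t,\beta)$ as independent variables, and set
$$\mathcal E=\Big(\big(q(z,\theta_l)-t\big)_{l\le i},\ \ \sum_l\beta_l-1,\ \ \sum_l\beta_l(z-G(\theta_l))\Big).$$
Let $V$ be the matrix with columns $z-G(\theta_l)$. On $\{\mathcal E=0\}$, the derivative of the last component in $z$ is the identity. Taking its Schur complement gives
$$\big|\det\partial_{(z,t,\beta)}\mathcal E\big|=\left|\det\begin{pmatrix}2V^\top V&\mathbf 1\\ \mathbf 1^\top&0\end{pmatrix}\right|=2^{i-1}\mathrm{Gr}(\theta).\tag{6}$$

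Now change coordinates by $\theta_l=\Theta_a(z,s_l\omega_l)$ and $\beta_l=\kappa_a\tau_l$ for $l\in L_a$, with $s_l>0$. Write $\rho_a$ for the first $s_l$ of the group $L_a$, and $s'$ for the remaining $s_l$. On $\{\mathcal E=0\}$ we have $s_l=\rho_a$, and the density of $d\mu^{\otimes i}\,dz\,dt\,d\beta$ in the new coordinates is
$$\prod_a\Big(\rho_a^{i_a(b-1)}\kappa_a^{i_a-1}\prod_{l\in L_a}g_a(z,\rho_a\omega_l)\Big).\tag{7}$$
For $b=1$, the sphere $\mathbb S^0$ carries counting measure. Subtracting the first equation of each group from the others turns them into $s_l^2-\rho_a^2$. In the new coordinates, therefore,
$$\big|\det\partial_{(z,t,\kappa,s')}\mathcal E\big|=\big|\det\partial_{(z,t,\kappa)}\mathcal F\big|\prod_a(2\rho_a)^{i_a-1}\ne0.\tag{8}$$

It follows that $(\rho,\omega,\tau,\mathcal E)$ is a local coordinate system. The map $(\rho,\omega,\tau,\mathcal E)\mapsto(\theta,\mathcal E)$ restricts to $\Psi$ on $\{\mathcal E=0\}$ and has the same Jacobian there. By the chain rule, the density of the pullback of $\mu^{\otimes i}$ under $\Psi$ is (6) times (7) divided by (8). It vanishes where $\mathrm{Gr}=0$, so those parameters may be included in the integral.

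The determinant $\mathrm{Gr}$ is also the Gram determinant of the edges of any spanning tree on the $i$ points. Choose a tree with $i_a-1$ edges inside each group $L_a$. Each such edge is a smooth function of the parameters that vanishes at $\rho_a=0$, and so equals $\rho_a$ times a smooth function. Hence $\mathrm{Gr}$ equals $\prod_a\rho_a^{2(i_a-1)}$ times a smooth function. Collecting powers, the pullback of $\mu^{\otimes i}$ is
$$A_0(\rho,\omega,\tau)\prod_a\rho_a^{i_ab-1}\,d\rho\,d\omega\,d\tau,\tag{9}$$
where $A_0$ is smooth for $\rho$ in a full neighborhood of $0$.

**Step 5: Polar coordinates.** Write $\rho=se$, where $e$ is a unit vector with nonnegative entries, and let $\mathcal K$ be the compact set of all $\zeta=(e,\omega,\tau)$. Then (9) is $s^{ib-1}\,ds\,d\zeta$ times a smooth function. By (4),
$$v=s\Big(\sum_ae_a^b\,p_a\Big)^{1/b}.$$
The second factor is smooth and bounded away from zero. So $s\mapsto v$ is a smooth change of variable on a neighborhood of $0$, uniformly in $\zeta$, and $s/v$ is smooth. This gives (2).

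The substitution $(\rho,\omega)\mapsto(-\rho,-\omega)$ leaves $\mathcal F$ unchanged. It therefore leaves $z$, $t$, $\kappa$, $\theta$, $A_0$ and each $p_a$ unchanged. Consequently $A$ and $R$ are invariant under $(v,\omega)\mapsto(-v,-\omega)$, which proves evenness. Also $R(0,\zeta)=r_0$.

In an analytic model, every operation above preserves analyticity, so $A$ and $R$ are analytic near $\{0\}\times\mathcal K$. By compactness they extend holomorphically in $v$ to a common disc. Shrinking $v_0$ completes (b).

**Step 6: The leading term.** Let $\Lambda_a$ be the derivative of $y\mapsto G(\Theta_a(z_0,y))$ at $0$. We have
$$q(z_0+w,\Theta_a(z_0,y))=r_0^2+|y|^2+|w|^2+2\langle w,z_0-x_a-\Lambda_ay\rangle+O(|w||y|^2).$$
Minimizing over $y$ shows that $\nabla^2f_a(z_0)=2(\mathrm{Id}-\Lambda_a\Lambda_a^\top)$. Define $U:\mathbb R^{jb}\to E$ by letting $Uy$ be the projection of $\sum_a\sqrt{\kappa_a^*}\,\Lambda_ay_a$ to $E$. The restriction of $H$ to $E$ is then $2(\mathrm{Id}-UU^\top)$, which is invertible.

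Put $y_a=\sqrt{\kappa_a^*}\,e_a\sum_{l\in L_a}\tau_l\omega_l$. Differentiating $\mathcal F=0$ in $s$ at $s=0$ gives $\dot z\in E$ and $(\mathrm{Id}-UU^\top)\dot z=Uy$. By (5), $t=r_0^2+s^2Q(\zeta)+O(s^3)$, where
$$Q(\zeta)=\sum_a\kappa_a^*e_a^2+y^\top U^\top(\mathrm{Id}-UU^\top)^{-1}Uy .$$
If the $\omega_l$ agree within each group, the first term equals $|y|^2$, and so $Q=y^\top(\mathrm{Id}-U^\top U)^{-1}y$. This form is nondegenerate and $y$ takes every direction, so $Q\not\equiv0$. Note that $j\ge2$. For $b\ge2$, the polynomial $Q$ is thus a nonzero analytic function on a connected product of spheres and affine spaces. Its zero set is null, which proves (c). ∎

## C Technical Proofs for Euler Sums

Realize $P_\lambda$ as the image under $G$ of a Poisson process on $\mathcal L$ with intensity $\lambda\mu$. Call a tuple of distinct points of this process *empty* if it lies in some $\mathcal T_i$ and its open circumball misses $P_\lambda$. The multivariate Mecke formula (Last and Penrose, 2017, Chapter 4) gives
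$$\mathbb E\sum_{\text{empty }\theta\in\mathcal T_i}h(\theta)=\lambda^i\int_{\mathcal T_i}h(\theta)\,e^{-\lambda v(\theta)^b}d\mu^{\otimes i}(\theta).\tag{10}$$
Define
$$Z_\lambda=\sum_{i=2}^{m+1}\frac{(-1)^{i-1}}{i!}\sum_{\text{empty }\theta\in\mathcal T_i,\ v\le v_0}\big(R(\theta)-r_0\big).$$

**Lemma 12.** *Let $0<\delta\le\eta_0/4$, and let $I$ be an interval with $[r_0-\delta,r_0+\delta]\subset I\subset I_0$. For $\lambda\ge1$,*
$$\mathbb E\big[(T_I(D[P_\lambda])-\chi r_0-Z_\lambda)^2\big]\le C\lambda^Ce^{-c\lambda\delta^{b/2}}.$$

*Proof.* Let $v_1=\min(v_0,\sqrt{\delta/C})$, with $C$ from Proposition 11(a). Consider the event on which

- every empty tuple has size at most $v_1$,
- no empty tuple of size at most $v_0$ has a further point of the process on its circumsphere, and
- $d_H(P_\lambda,\mathcal X)<\eta_0/4$.

The second condition holds almost surely, by Proposition 11(a) and the Mecke formula. By (10) and (1), the event fails with probability at most $C\lambda^{m+1}e^{-c\lambda\delta^{b/2}}$.

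On this event, take a critical ball with radius in $I_0$. A minimal set of its boundary points whose hull contains the center is affinely independent, and so comes from an empty tuple. By the first two conditions the ball is simple. Lemma 10 now shows that the endpoints in $I_0$ are exactly the radii of the unordered empty tuples, with signs $(-1)^{i-1}$. They all lie within $\delta$ of $r_0$, and hence in $I$.

We claim that their signs sum to $\chi$. By stability, there is a matching with $D[\mathcal X]$ that moves coordinates by less than $\eta_0/4$. It matches every bar of $D[\mathcal X]$. The matched bars of $D[P_\lambda]$ contribute exactly one endpoint in $I_0$, of sign $\chi$. An unmatched bar has length less than $\eta_0/2$. If one of its endpoints lies in $I_0$, that endpoint is within $\eta_0/4$ of $r_0$, so the other also lies in $I_0$ and their signs cancel. This proves the claim, and so $T_I(D[P_\lambda])=\chi r_0+Z_\lambda$ on the event.

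Both sides are always bounded by $C(1+N_\lambda)^{m+1}$, where $N_\lambda$ is the number of points of the process. The Cauchy–Schwarz inequality finishes the proof. ∎

Taking $I=I_0$ and $\delta=\eta_0/4$, we see that $T_{I_0}(D[P_\lambda])-\chi r_0$ and $Z_\lambda$ differ by at most $Ce^{-c\lambda}$ in $L^2$.

### C.1 Variance Estimation

*Proof of Lemma 4.* For an integer $k\ge0$, let $Y_k$ count the tuples in $Z_\lambda$ with $k\le\lambda v^b<k+1$. By Proposition 11(a), their vertices lie in a fixed set of $\mu$-measure at most $C(k+1)/\lambda$. Thus (10) gives $\mathbb EY_k\le C(k+1)^{m+1}e^{-k}$. Counting all tuples in that set gives $\mathbb EY_k^3\le C(k+1)^{3(m+1)}$. Hence
$$\mathbb EY_k^2\le(\mathbb EY_k\,\mathbb EY_k^3)^{1/2}\le C(k+1)^{2(m+1)}e^{-k/2}.$$
Since $|R-r_0|\le Cv^2$,
$$\|Z_\lambda\|_{L^2}\le C\sum_{k\ge0}\Big(\frac{k+1}\lambda\Big)^{2/b}\|Y_k\|_{L^2}\le C\lambda^{-2/b}.\qquad∎$$

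### C.2 Bias Estimation

*Proof of Theorem 5.* Let $\alpha_i(v)$ be the sum of $\int_{\mathcal K}(R-r_0)A\,d\zeta$ over the pieces of $\mathcal T_i$. By (10) and (2),
$$\mathbb EZ_\lambda=\sum_{i=2}^{m+1}\frac{(-1)^{i-1}}{i!}\,\lambda^i\int_0^{v_0}e^{-\lambda v^b}v^{ib-1}\alpha_i(v)\,dv .$$
Each $\alpha_i$ is smooth, even and zero at $0$. Its Taylor coefficients $\alpha_{i,k}$ therefore satisfy
$$\Big|\alpha_i(v)\mathbf 1_{\{v\le v_0\}}-\sum_{k=1}^{J-1}\alpha_{i,k}v^{2k}\Big|\le M_Jv^{2J}\qquad\text{for all }v\ge0,$$
for some finite $M_J$. In the analytic case, Cauchy's estimate gives $|\alpha_{i,k}|\le C(2v_0)^{-2k}$. Summing geometric series, separately for $v\le v_0$ and $v>v_0$, shows that we may then take $M_J=Cv_0^{-2J}$.

Now use
$$\lambda^i\int_0^\infty e^{-\lambda v^b}v^{ib-1+2k}\,dv=\frac1b\,\Gamma\Big(i+\frac{2k}b\Big)\lambda^{-2k/b}.$$
This gives the expansion for $\mathbb EZ_\lambda$, with
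$$c_k=\sum_{i=2}^{m+1}\frac{(-1)^{i-1}}{b\;i!}\,\Gamma\Big(i+\frac{2k}b\Big)\alpha_{i,k}$$
and remainder at most $CM_J\Gamma(m+1+2J/b)\lambda^{-2J/b}$. Finally, $\Gamma(m+1+2J/b)\le(CJ^2)^J$, and the error from Lemma 12 satisfies $Ce^{-c\lambda}\le(CJ^2)^J\lambda^{-2J/b}$. ∎

## D Technical Proofs for Persistence Diagrams

*Proof of Theorem 6.* Evaluating the product shows that $w_l=\prod_{k\ne l}k^2/(k^2-l^2)$, where $k$ runs over $1,\dots,J$. These are the Lagrange weights for evaluating a polynomial at $0$ from the nodes $1,4,\dots,J^2$. Therefore
$$\sum_lw_l=1,\qquad\sum_lw_l\,l^{2k}=0\quad(1\le k<J).\tag{11}$$

By (1), the pilot sample satisfies $d_H(S_n,\mathcal X)<\eta/4$ except with probability $Ce^{-c\sqrt n}$. The loss is always at most $Cn^m$, because $\widehat D$ has at most $mn^m$ bars and their coordinates are bounded. The exceptional event thus contributes $Ce^{-c\sqrt n}$.

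Condition on a pilot sample outside this event, and take $n$ so large that $\eta\le\eta_0/2$. By stability, the first step of the estimator keeps exactly the bars matched with those of $D[\mathcal X]$. It sets to zero exactly the births matched with zero. Each remaining endpoint $\tilde r$ is within $\eta/4$ of the corresponding endpoint $r_0$ and has the same sign $\chi$. Since $D[\mathcal X]$ is finite, it suffices to bound the error at one endpoint.

As $r_0\in I$, that error is at most
$$\Big|\sum_lw_l\big(T_I(\bar D^{(l)})-\chi r_0\big)\Big|.\tag{12}$$
Apply Lemma 12 with $\delta=\eta/2$ to both $I$ and $I_0$. We have $\lambda_l\ge n^{3/4}$, so $\lambda_l\delta^{b/2}\ge c\sqrt n$. Replacing $I$ by $I_0$ in (12) therefore changes it by at most $Ce^{-c\sqrt n}$ in $L^2$.

Since $\lambda_l^{-2/b}=l^2n^{-2/b}$, Theorem 5 and (11) bound the absolute value of the mean of the resulting sum by $2JK_J(J^2n^{-2/b})^J$. Lemma 4 and independence bound its variance by $CJ^5n^{-4/b}/B$. Altogether,
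$$\big(\mathbb E\,\mathrm W(\widehat D,D[\mathcal X])^2\big)^{1/2}\le C\Big(JK_J\big(J^2n^{-2/b}\big)^J+\frac{J^{5/2}n^{-2/b}}{\sqrt B}+e^{-c\sqrt n}\Big).$$
This gives the first bound.

In the analytic case, use $K_J=(CJ^2)^J$ and $J^4\le n^{1/b}$. The first term is at most $J(Cn^{-1/b})^J\le e^{-J}$ for large $n$. The second is at most $n^{-1/b}B^{-1/2}$. The third is at most $e^{-J}$ for large $n$, because $J\le n^{1/4}$. ∎

*Proof of Corollary 7.* The procedure requests $n$ points plus a Poisson number with mean at most $BJn\le N/4$. The data run out with probability at most $e^{-cN}$, and the loss is then at most $Cn^m$. The first claim follows from the second bound of Theorem 6.

The $m$-skeleton of the Čech complex on $s$ points has $O(s^{m+1})$ simplices, and matrix reduction takes cubic time. The expected cost is thus $O(BJn^{3(m+1)})=O(Nn^{3m+2})$.

In the smooth case, take $n=\lceil N^{\epsilon'}\rceil$, $J=\lceil b/(4\epsilon')\rceil$ and $B$ as before. The first bound of Theorem 6 gives error $O(N^{-1/2+\epsilon'/2})$. Now choose $\epsilon'$ small enough. ∎

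*Proof of Proposition 3.* For a sample of fixed size, (10) holds as an upper bound for $h\ge0$, with $n^i(1-v^b)^{n-i}$ in place of $\lambda^ie^{-\lambda v^b}$. Argue as in Lemma 12 and apply (2). For large $n$, the expected number of endpoints within $\epsilon n^{-2/b}$ of $r_0$ is at most $Ce^{-cn}$ plus finitely many terms of the form
$$Cn^i\int_{\mathcal K}\int_0^{v_0}\mathbf 1\big\{|R-r_0|\le\epsilon n^{-2/b}\big\}\,e^{-nv^b/2}\,v^{ib-1}\,dv\,d\zeta .$$
Substitute $v=n^{-1/b}x$, and let $\widetilde Q(\zeta)$ be the limit in Proposition 11(c). The upper limit of this term as $n\to\infty$ is at most
$$C\int_{\mathcal K}\int_0^\infty\mathbf 1\big\{|\widetilde Q(\zeta)|\,x^2\le\epsilon\big\}\,e^{-x^b/2}\,x^{ib-1}\,dx\,d\zeta .$$
Since $\widetilde Q\ne0$ almost everywhere, this tends to $0$ with $\epsilon$. The first claim follows.

By Markov's inequality, with probability at least $1/2$, the measure $\bar D_k$ has mass at most $1/2$ within $cn^{-2/b}$ of the bar with endpoint $r_0$. At least half of the unit mass of that bar must then be transported a distance of at least $cn^{-2/b}$. ∎

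## E Technical Proofs for Regular Models and Noise

*Proof of Proposition 2.* (1) Arnal et al. (2023, Theorem 1.1) show that the following hold on a $C^2$-open and $C^\infty$-dense set of embeddings. The critical points are finite in number and satisfy (N1) and (N2). Moreover, for small $\epsilon$, every point at which the generalized gradient of $\mathrm{dist}_{\mathcal X}$ has norm at most $\epsilon$ lies within $C\epsilon$ of a critical point. This norm at $z$ is the distance from $z$ to the hull of its nearest points, divided by $\mathrm{dist}_{\mathcal X}(z)$. On the same set, the critical points persist bijectively and continuously under small perturbations (their Theorem 1.4). Crossing a critical value attaches one cell for each critical point of that value (their Theorem 1.8).

We first deduce (N3). Suppose that $0\ne u\in E$ and $Hu\perp E$. Near $z_0$, the set $\{f_1=\dots=f_j\}$ is a submanifold with tangent space $E$. Take a curve $z(s)=z_0+su+O(s^2)$ in it. The nearest points of $z(s)$ are $z(s)-\frac12\nabla f_a(z(s))$, and
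$$\sum_a\kappa_a^*\nabla f_a(z(s))=sHu+O(s^2).$$
The differences of the vectors $\nabla f_a(z_0)$ span $E^\perp$. Changing the weights by $O(s)$ therefore gives a convex combination of norm $O(s^2)$. So the generalized gradient at $z(s)$ is $O(s^2)$, while the distance from $z(s)$ to the critical set is of order $s$. This is a contradiction.

It remains to arrange that distinct critical points have distinct values, which is an open condition. Perturb $G$ to $G+\epsilon\,\psi\circ G$, where $\psi$ is a smooth vector field. The system $\mathcal F=0$ at $\rho=0$ has an invertible derivative, so each squared critical value is differentiable in $\epsilon$. By (5), its derivative at $\epsilon=0$ is
$$2\sum_a\kappa_a^*\langle x_a-z_0,\psi(x_a)\rangle .$$
Together with $r_0$, this linear functional of $\psi$ determines $z_0$. If two critical points have the same value, some $\psi$ thus separates their values for all small $\epsilon\ne0$. Finitely many such perturbations give the result.

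(2) Take the latent manifold $M\times\mathbb S^\nu$ and the map $(y,\omega)\mapsto y+\sigma\Pi\omega$, where $\Pi$ is the projection to $\mathbb R^m$. Its image is the $\sigma$-offset of $M$, so $\mathrm{dist}_{\mathcal X}=(\mathrm{dist}_M-\sigma)_+$. This gives the statement about diagrams. The nearest points of $z\notin\mathcal X$ in $\mathcal X$ are obtained from those in $M$ by a homothety centered at $z$. The critical points, the weights $\kappa^*$ and the spaces $E$ are therefore unchanged, and (N2) holds.

If $|z-y|=\varrho>\sigma$, the function $\omega\mapsto|z-y-\sigma\Pi\omega|^2$ has the unique minimizer $(z-y)/\varrho$. Use tangent coordinates $(u,u')$ there, with $u$ in $\mathbb R^m$ and $u'$ orthogonal to $\mathbb R^m$. To second order the function equals
$$(\varrho-\sigma)^2+\sigma\varrho|u|^2+\sigma(\varrho-\sigma)|u'|^2 .$$
Together with (N1) for $M$, this gives (N1). The new local minima are $(\sqrt{f_a}-\sigma)^2$. Since $\nabla f_a(z_0)\perp E$, the form $H$ on $E$ is multiplied by $1-\sigma/r_0>0$, which gives (N3). ∎

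*Proof of Theorem 9.* By Proposition 2, the model is regular for every $\gamma\in[1,2]$. It depends analytically on $\gamma$, and its critical points are the dilates $\gamma z_0$. In Appendix B, carry $\gamma$ as one more compact parameter through the subsequence argument, the charts and the implicit function theorem. The constants in Proposition 11 are then uniform in $\gamma$, as are $\eta_0$ and the constants in (1). Appendices C and D use only these constants, so Corollary 7 holds uniformly. This is the upper bound.

For the lower bound, the square root of the density of $\xi$ is proportional to $(1-|x|^2)_+^{(\nu-m-1)/4}$. It has a square integrable weak gradient, because $\nu\ge m+4$. The squared Hellinger distance between the laws of $\sigma\xi$ and $x+\sigma\xi$ is thus at most $C|x|^2$. By joint convexity, the squared Hellinger distance between the laws of $Y+\sigma\xi$ and $\gamma Y+\sigma\xi$ is at most $C(\gamma-1)^2$. For $\gamma=1+c'N^{-1/2}$ with $c'$ small, the two $N$-fold product laws are within $1/2$ in total variation.

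Let $r$ be the largest death in $D[M]$. The bar of $D[\gamma M]$ that dies at $\gamma r$ is at distance at least $(\gamma-1)r$ from every bar of $D[M]$, and its distance from the diagonal is bounded below. For large $N$ this gives $\mathrm W(D[M],D[\gamma M])\ge c'rN^{-1/2}$. Le Cam's two-point method (Tsybakov, 2009, Chapter 2) gives the lower bound. ∎
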